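# How far can the fixed-power design be improved without adjusting the confidence interval?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations a sequential randomized experiment needs if it is to be analyzed with the standard test and the standard confidence interval. The benchmark is the fixed-power design (FPD) of Nordin and Schultzberg, which stops on the estimated standard error. We compare it, asymptotically under local effects, with all stopping rules whose sample size stays between two fixed positive multiples of that of the FPD. Suppose that two-sided coverage is required for a bounded set of critical values, and that the one-sided error rates $\alpha,\beta<1/2$ satisfy $\alpha\ge 0.025$ or $\beta\le\alpha$. We show that the FPD minimizes the expected sample size if and only if this set is infinite. For any finite set, we construct a design whose limit has exact coverage, size and power, an unbiased difference-in-means estimator, and a smaller expected sample size at every effect. Finally, as $\alpha=\beta\to0$, the standard interval can be given error exactly $\alpha$ in each tail while the design matches the best possible sequential test at any finite list of effects. This saves 75% under both hypotheses.

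## 1. Introduction

An experimenter who monitors the estimated treatment effect can usually stop earlier than one who does not. The usual price is a more complicated analysis, because the difference in means becomes biased and the standard confidence interval loses its nominal coverage.

Nordin and Schultzberg (2024) avoid this price by monitoring only the estimated standard error. Their fixed-power design (FPD) attains a given size and power without knowledge of the outcome variances, and the standard interval remains asymptotically valid. To first order, however, it uses as many observations as a correctly planned fixed-sample experiment. With equal error rates, Wald's sequential probability ratio test uses between 36% and 75% fewer under the two hypotheses (Doerks, Ekström and Wang, 2026).

In this paper we ask whether any of this saving can be recovered while the standard analysis is kept. We work with local effects and allow any stopping rule with a burn-in and a maximum sample size proportional to the FPD's sample size. Throughout, "exact" refers to the Gaussian limit of the experiment.

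The answer depends on the number of confidence levels at which coverage is required. If the standard interval is valid for a bounded infinite set of critical values, then the limiting distribution of the sample size cannot depend on the effect (Theorem 1). When $\alpha\ge0.025$ or $\beta\le\alpha$, no such design improves on the FPD at any effect (Corollary 1). If both tails are controlled, a single level already excludes every nonconstant rule whose sample size becomes deterministic for very large effects, as it does in group sequential tests (Theorem 2).

For two-sided coverage at finitely many levels, the lower bound fails. The FPD can then be beaten at every effect simultaneously, with an unbiased estimator (Theorem 3). A simple rule illustrates the phenomenon, although it is not unbiased. Look once at about 63% of the FPD's sample size, compute the usual statistic $Z_1$, and continue to about 111% with probability $\sin^2(0.9Z_1)$. The standard 95% interval then has coverage exactly 95% at every effect. Numerically, the power is above 80% and the expected sample size falls by 8% to 18%.

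For small and equal error rates, much more is possible. Exact error in each tail at the level of the test costs nothing, to first order, at any finite list of effects chosen in advance (Theorem 4).

Earlier work mostly takes the stopping rule as given. Anscombe (1952) and Chow and Robbins (1965) show that the standard interval is valid when the sample size is asymptotically deterministic. For other rules the interval is adjusted; see Siegmund (1978), Woodroofe (1992), Lai, Su and Chuang (2006), and the review by Robertson et al. (2024). The closest lower bound that we know is due to Stein and Wald (1947), who show that a fixed sample is minimax for an interval of prescribed width. We prescribe power, leave the width free, and obtain a bound at each effect.

The closest constructions preserve the standard analysis at one parameter value. Promising-zone designs keep the standard test valid under the null (Chen, DeMets and Lan, 2004; Mehta and Pocock, 2011). Berckmoes and Molenberghs (2016) give a two-stage rule with exact two-sided coverage when the mean lies on the stopping boundary. Our designs have exact coverage at all effects.

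Our main tool expresses the coverage error as the derivative of a line integral of the probability of having stopped. Each critical value therefore constrains one or two "X-rays" of the design. The contrast between finitely and infinitely many X-rays is classical in tomography (Smith, Solmon and Wagner, 1977), and we borrow that idea. Here the perturbation that the X-rays miss must also come from a stopping rule and must save observations.

Section 2 sets up the problem. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 discusses what remains open.

## 2. Setup

Units are independent and identically distributed, and each is treated ($W=1$) with known probability $p\in(0,1)$. Let $\hat\tau_n$ be the difference in means after $n$ units, and let $\hat\sigma_n^2=\hat\sigma_{1n}^2/n_1+\hat\sigma_{0n}^2/n_0$ be its estimated variance. At a stopping time $N$, the *standard interval* with critical value $z$ is $\hat\tau_N\pm z\hat\sigma_N$. The *standard test* rejects $\tau=0$ when $\hat\tau_N>z_\alpha\hat\sigma_N$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_r(x)=\phi(x/r)/r$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

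Fix outcome distributions with a common mean $\mu$ and variances $\sigma_0^2,\sigma_1^2\in(0,\infty)$, and put

$$\psi=\frac{W(Y-\mu)}{p}-\frac{(1-W)(Y-\mu)}{1-p},\qquad v=\mathbb E\psi^2=\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}.$$

To generate alternatives, reweight the distribution in each arm by a factor proportional to $1+\tanh(h\psi)$. This path is differentiable in quadratic mean at $h=0$, with score $\psi$ (van der Vaart, 1998, Example 25.16). The average treatment effect is a continuously differentiable function of $h$, with derivative $v$ at zero. We may therefore index the path near zero by the effect $\tau$, and we write $\mathbb P^\tau$.

Let $\alpha,\beta\in(0,1/2)$, and let power $1-\beta$ be required at the effect $\tau_d>0$. Define

$$\theta_1=z_\alpha+z_\beta,\qquad d=\tau_d/\theta_1,\qquad n^*=v/d^2 .$$

The FPD stops when $\hat\sigma_n\le d$. We start it at $n=\lceil 1/d\rceil$, so that discrete outcomes cannot stop it at once. It then satisfies $N/n^*\to1$ as $d\to0$. We consider effects $\tau=\theta d$ with $\theta\in\mathbb R$ fixed, so the two hypotheses are $\theta=0$ and $\theta=\theta_1$.

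**Definition 1.** A *design* is a family of possibly randomized stopping times $N=N_d$ such that $\mathbb P^0(\underline t\le N/n^*\le\bar t)\to1$ for some $0<\underline t<\bar t<\infty$. It is *valid at $z$* if

$$\liminf_{d\to0}\mathbb P^{\theta d}\big(|\hat\tau_N-\theta d|\le z\hat\sigma_N\big)\ge2\Phi(z)-1\qquad\text{for every }\theta .$$

**Definition 2.** A *Gaussian design* is a stopping time $T$, with values in some $[\underline t,\bar t]\subset(0,\infty)$, for a filtration in which $X$ is a standard Brownian motion under $\mathbb P_0$. The law $\mathbb P_\theta$ has density $\exp(\theta X(t)-\theta^2t/2)$ up to time $t$. We put

$$\bar X(t)=X(t)/t,\qquad \hat\theta=\bar X(T),\qquad R=T^{-1/2},\qquad Z=(\hat\theta-\theta)/R .$$

The FPD corresponds to $T\equiv1$. The following reduction is of a standard kind; compare Hirano and Porter (2023).

**Lemma 1.** *For any design, every sequence $d\to0$ has a subsequence for which there is a Gaussian design such that, for every $\theta$, the law of $(N/n^*,\hat\tau_N/d,\hat\sigma_N/d)$ under $\mathbb P^{\theta d}$ converges to that of $(T,\hat\theta,R)$ under $\mathbb P_\theta$.*

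*Proof.* Let $X_d(t)=(d/v)\sum_{i\le tn^*}\psi_i$. Under $\mathbb P^0$, Donsker's theorem and the law of large numbers give $X_d\Rightarrow X$ and, uniformly on $[\underline t,\bar t]$,

$$\hat\tau_{\lfloor tn^*\rfloor}/d=X_d(t)/t+o_P(1),\qquad \hat\sigma_{\lfloor tn^*\rfloor}/d=t^{-1/2}+o_P(1).$$

Let $T_d$ be $N/n^*$ truncated to $[\underline t,\bar t]$, and take a subsequence with $(X_d,T_d)\Rightarrow(X,T)$. The increments of $X_d$ after $t$ are independent of $(X_d|_{[0,t]},T_d\wedge t)$, and independence passes to the limit. Thus $X$ is a Brownian motion in the right-continuous filtration generated by $(X(t),T\wedge t)$, for which $T$ is a stopping time.

The log likelihood ratio of the first $\lfloor\bar tn^*\rfloor$ units is $\theta X_d(\bar t)-\theta^2\bar t/2+o_P(1)$. Contiguity and Le Cam's third lemma give the claim for all $\theta$. ∎

## 3. Lower bounds for designs with standard confidence intervals

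It is convenient to index time by the standard error $r=t^{-1/2}$. Define the *continuation probability* and its line integrals by

$$m(x,r)=\mathbb P\big(T\ge r^{-2}\,\big|\,\bar X(r^{-2})=x\big),\qquad \rho(\theta,z)=\int_0^\infty\{1-m(\theta+zr,r)\}\,dr .$$

By sufficiency, $m$ does not depend on the effect. It equals one for $r\ge\bar r:=\underline t^{-1/2}$.

**Lemma 2.** *For every Gaussian design there is a version of $m$ such that, for each $z\in\mathbb R$, the function $\rho(\cdot,z)$ is Lipschitz and, for almost every $\theta$,*

$$\mathbb P_\theta(Z>z)=\mathbb P_\theta(Z\ge z)=\Phi(-z)+\phi(z)\,\partial_\theta\rho(\theta,z).\tag{1}$$

*Proof.* Let $\nu(dx,ds)=\mathbb P_0(\hat\theta\in dx,R\in ds)/\phi_s(x)$. Under $\mathbb P_\theta$, the pair $(\hat\theta,R)$ has law $\phi_s(x-\theta)\nu(dx,ds)$.

For $s>r$, the law of $\bar X(s^{-2})$ given $\bar X(r^{-2})=y$ is $N(y,s^2-r^2)$. The strong Markov property and Bayes' formula therefore give the version

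$$1-m(y,r)=\int_{s>r}\phi_{\sqrt{s^2-r^2}}(x-y)\,\nu(dx,ds).$$

Put $u=(x-\theta)/s$ and substitute $r=cs$. Then

$$\phi(z)\int_0^s\phi_{\sqrt{s^2-r^2}}(x-\theta-zr)\,dr=\int_0^1\phi^{(2)}(u,z;c)\,dc=\Phi(u\wedge z)-\Phi(u)\Phi(z).$$

Here $\phi^{(2)}$ is the standard bivariate normal density with correlation $c$. The last step uses the fact that this density is the derivative in $c$ of the corresponding distribution function (Plackett, 1954).

Except at one value of $\theta$, the right side has $\theta$-derivative $\phi_s(x-\theta)\{1_{u>z}-\Phi(-z)\}$. Integration against $\nu$ and Fubini's theorem give

$$\phi(z)\{\rho(b,z)-\rho(a,z)\}=\int_a^b\{\mathbb P_\theta(Z>z)-\Phi(-z)\}\,d\theta .$$

The same argument applies with $Z\ge z$. ∎

Formula (1) is an exact counterpart of the leading term in Woodroofe's (1992) expansion, which involves the derivative of the limiting standard error with respect to the mean.

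### 3.1 Validity at infinitely many levels

**Theorem 1.** *Let $\mathcal Z\subset(0,\infty)$ be bounded and infinite. Suppose that a Gaussian design satisfies $\mathbb P_\theta(|Z|\le z)\ge2\Phi(z)-1$ for all $\theta\in\mathbb R$ and $z\in\mathcal Z$. Then the law of $T$ does not depend on $\theta$, and under each $\mathbb P_\theta$ the variable $Z$ is standard normal and independent of $T$.*

*Proof.* Fix $z\in\mathcal Z$ and let $D(\theta)=\rho(\theta,z)-\rho(\theta,-z)$. By (1),

$$\phi(z)D'(\theta)=\mathbb P_\theta(|Z|>z)-2\Phi(-z)\le0$$

almost everywhere, so $D$ is nonincreasing. For each $r$, the two integrands that define $D$ are translates by $2zr$ of one function with values in $[0,1]$. Hence $|\int_a^bD|\le z\bar r^2$ for all $a<b$. A monotone function with this property vanishes, so

$$\rho(\cdot,z)=\rho(\cdot,-z).\tag{2}$$

Let $H(y,r)=\int\phi(y-x)\{1-m(x,r)\}\,dx$. This function is entire in $y$ and bounded on horizontal strips, uniformly in $r$. By (2),

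$$\int_0^{\bar r}\{H(y+zr,r)-H(y-zr,r)\}\,dr=0\qquad(y\in\mathbb R,\ z\in\mathcal Z).$$

The left side is entire in $z$, and $\mathcal Z$ has an accumulation point, so the identity holds for all $z$. Differentiating $k$ times at $z=0$, for odd $k$, gives

$$\partial_y^k\int_0^{\bar r}r^kH(y,r)\,dr=0 .$$

Each of these integrals is thus a bounded polynomial in $y$, and so is constant. Polynomials in $r^2$ are dense in $C[0,\bar r]$. It follows that $H(y,r)=H(0,r)$ for almost every $r$, first for all rational $y$ and then by continuity for all $y$. By completeness of the normal location family, $m(\cdot,r)$ is almost everywhere constant for almost every $r$.

Consequently, for almost every $t$, the event $\{T<t\}$ is independent of $X(t)$. With $M_t=\exp(\lambda X(t)-\lambda^2t/2)$, optional stopping gives

$$\mathbb E_0[M_T;T<t]=\mathbb E_0[M_t;T<t]=\mathbb P_0(T<t).$$

So $\mathbb E_0[M_T\mid T]=1$ for every $\lambda$, which means that $X(T)\mid T\sim N(0,T)$ under $\mathbb P_0$. Changing measure to $\mathbb P_\theta$ leaves the law of $T$ unchanged and gives $X(T)\mid T\sim N(\theta T,T)$. ∎

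Theorem 1 is a converse to the argument behind precision-based stopping. A sample size that carries no information about the effect is necessary for validity, even if validity is only required between the 94% and 96% levels.

#### 3.1.1 Implications for the fixed-power design

We use the following condition, which includes every $\alpha\in[0.025,1/2)$:

$$z_\alpha\le2\qquad\text{or}\qquad\beta\le\alpha.\tag{C}$$

**Corollary 1.** *Assume (C). Suppose that a design is valid at every point of a bounded infinite set $\mathcal Z\subset(0,\infty)$, and that $\liminf\mathbb P^{\tau_d}(\hat\tau_N>z_\alpha\hat\sigma_N)\ge1-\beta$. Then*

$$\liminf_{d\to0}\mathbb E^{\theta d}(N)/n^*\ge1\qquad\text{for every }\theta .$$

*Proof.* Apply Lemma 1 along a sequence that attains the lower limit. By the portmanteau theorem, the limiting design satisfies the hypothesis of Theorem 1 and has $\mathbb P_{\theta_1}(\hat\theta\ge z_\alpha R)\ge1-\beta$. Hence $\mathbb E\pi(T)\ge\pi(1)$, where $\pi(t)=\Phi(\theta_1\sqrt t-z_\alpha)$ and the law of $T$ is free of $\theta$.

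We claim that $\pi$ lies below its tangent at $t=1$. With $u=\theta_1\sqrt t$ we have $\pi'(t)=\theta_1^2\phi(u-z_\alpha)/(2u)$, whose logarithmic derivative in $u$ is $z_\alpha-u-1/u$. Thus $\pi$ is concave if $z_\alpha\le2$.

Otherwise $z_\beta\ge z_\alpha>2$. Then $\pi$ is concave on $u\ge z_\alpha$, a range that contains $t=1$. For $u<z_\alpha$ we have $\pi<1/2$, whereas the tangent is at least $\pi(1)-\pi'(1)\ge\Phi(z_\beta)-z_\beta\phi(z_\beta)>1/2$. This proves the claim.

It follows that $\pi'(1)(\mathbb ET-1)\ge0$, so $\mathbb ET\ge1$. Fatou's lemma completes the proof. ∎

### 3.2 Validity in both tails at one level

**Theorem 2.** *Let $z>0$. Suppose that a Gaussian design satisfies $\mathbb P_\theta(Z>z)\le\Phi(-z)$ and $\mathbb P_\theta(Z<-z)\le\Phi(-z)$ for all $\theta$. If $T$ converges to a constant $t_*$ in $\mathbb P_{\theta^{(j)}}$-probability for some sequence $\theta^{(j)}$, then $T=t_*$ almost surely.*

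*Proof.* By (1), $\rho(\cdot,z)$ is nonincreasing and $\rho(\cdot,-z)$ is nondecreasing. The proof of (2) used only one critical value, so the two functions are equal, and hence constant.

Put $r_*=t_*^{-1/2}$ and $\Delta(x,r)=m(x,r)-1_{r>r_*}$. There is then a constant $c$ such that

$$\int_0^\infty\Delta(\theta\pm zr,r)\,dr=c\qquad\text{for all }\theta.\tag{3}$$

The integral $\int|\Delta(x,r)|\phi_r(x-\theta^{(j)})\,dx$ equals $\mathbb P_{\theta^{(j)}}(T<r^{-2})$ for $r>r_*$ and $\mathbb P_{\theta^{(j)}}(T\ge r^{-2})$ for $r<r_*$. Both tend to zero. Hence $\Delta(\theta^{(j)}+\cdot,\cdot)\to0$ in $L^1$ on bounded sets, and integrating (3) over $[\theta^{(j)},\theta^{(j)}+1]$ shows that $c=0$.

Since $\Delta\le0$ for $r>r_*$ and $\Delta\ge0$ for $r<r_*$,

$$V(y):=\iint_{|x-y|<z|r-r_*|}|\Delta|\,dx\,dr=-\int_0^{\bar r}\int_{y-z(r-r_*)}^{y+z(r-r_*)}\Delta\,dx\,dr,$$

where the inner integral is oriented. By (3), $V'=0$. Since $V(\theta^{(j)})\to0$, we get $V\equiv0$. Thus $\Delta=0$ almost everywhere. ∎

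A group sequential test with fixed analysis times stops at a deterministic time in the limit $\theta\to\infty$. So does an always-valid test with a burn-in and a cap. Theorem 2 shows that no choice of boundaries makes both tails of the standard interval valid for such a test, unless its sample size is constant. The designs below avoid this obstruction by being periodic in the estimated effect.

## 4. Designs that improve on the fixed-power design

We specify a design through its continuation probability. Call $m$ *regular* if the following conditions hold:

- It is periodic in $x$, and $m$, $m_r$, $m_x$ and $m_{xx}$ are continuous.
- For some $0<r_-<r_+$, it vanishes for $r\le r_-$, is positive for $r>r_-$, and equals one for $r\ge r_+$.
- It satisfies $\mathcal Lm:=m_r+rm_{xx}\ge0$.

**Lemma 3.** *Let $m$ be regular. Stop with hazard $\mathcal Lm/m$, evaluated at $(\bar X(r^{-2}),r)$, per unit decrease of $r$.*

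*(a) This Gaussian design has continuation probability $m$, and $(\hat\theta,R)$ has density $\phi_r(x-\theta)\mathcal Lm(x,r)$.*

*(b) For all real $\theta$, $y$ and $z$,*

$$\mathbb P_\theta(\hat\theta>y+zR)=\Phi(-z)+\int_0^\infty\Big\{\frac{\theta-y}{r^2}\,m-m_x\Big\}(y+zr,r)\;\phi\Big(z-\frac{\theta-y}{r}\Big)dr.\tag{4}$$

*(c) There is a design, using no knowledge of the outcome distributions, for which the convergence in Lemma 1 holds with this limit as $d\to0$, and $\mathbb E^{\theta d}(N)/n^*\to\mathbb E_\theta T$ for every $\theta$.*

*Proof.* (a) Fix $r>r_-$. Given $\bar X(r^{-2})=x$, the past $B(s)=\bar X(1/(r^2+s))$, $s\ge0$, is a Brownian motion started at $x$. The hazard per unit of $s$ is $\lambda=\mathcal Lm/(2rm)$. By Itô's formula,

$$m\big(B(s),\sqrt{r^2+s}\big)\exp\Big(-\int_0^s\lambda\big(B(s'),\sqrt{r^2+s'}\big)ds'\Big)$$

is a bounded martingale. Its initial value is $m(x,r)$, and its terminal expectation is the conditional probability of not having stopped. Multiplying $m\phi_r(x-\theta)$ by the hazard gives the density.

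(b) Let $Q(r)=\int_{y+zr}^\infty m(x,r)\phi_r(x-\theta)\,dx$, so that $Q(0+)=0$ and $Q(\infty)=\Phi(-z)$. Use $\partial_r\phi_r=r\phi_r''$ and integrate by parts twice. This shows that $\int_{y+zr}^\infty\phi_r(x-\theta)\mathcal Lm\,dx$ equals $Q'(r)$ plus the integrand in (4). Now integrate over $r$.

(c) Compute $\hat v=\hat\sigma_1^2/p+\hat\sigma_0^2/(1-p)$ from the first $\lceil1/d\rceil$ units, and put $\hat n=\hat v/d^2$. Apply the rule to the path $t\mapsto\hat\tau_{\lceil t\hat n\rceil}/d$ to obtain a time $\hat T\le r_-^{-2}$. Let $N=\max(\lceil1/d\rceil,\lceil\hat T\hat n\rceil)$.

As in Lemma 1, $\hat n/n^*\to1$ and the path converges weakly to $\bar X$ on $[r_+^{-2},r_-^{-2}]$. The rule stops when the cumulative hazard crosses an independent exponential variable. At each $t<r_-^{-2}$ the cumulative hazard is continuous in the path, and the exponential variable almost surely avoids its countably many flat levels. So the continuous mapping theorem applies.

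Finally, each sample variance is bounded by the average of $(Y-\mu)^2$ in its arm, and the densities of the alternatives are uniformly bounded. Hence $\hat v$ and $N/n^*$ are uniformly integrable. ∎

**Remark 1.** Exact coverage for all $\theta$ also carries over to fixed outcome distributions with any fixed effect $\tau$. By periodicity, the continuous mapping argument applies to $(\hat\tau_N-\tau)/\hat\sigma_N$ along every subsequence on which $\tau/d$ converges modulo the period.

Our first two constructions have the form

$$m(x,r)=S(r)+\operatorname{Re}\{a(r)e^{i\omega x}\},\tag{5}$$

where $S$ is a distribution function. Let $\Pi(\theta)=\mathbb P_\theta(\hat\theta>z_\alpha R)$. Formula (4) and the definition of $m$ give

$$\mathbb P_\theta(|Z|\le z)=2\Phi(z)-1-2\omega\phi(z)\operatorname{Re}\Big\{e^{i\omega\theta}\int a(r)\sin(\omega zr)\,dr\Big\},\tag{6}$$

$$\Pi(\theta)=\int\Phi\Big(\frac\theta r-z_\alpha\Big)dS(r)+\operatorname{Re}\int a(r)e^{i\omega z_\alpha r}\Big(\frac{\theta}{r^2}-i\omega\Big)\phi\Big(z_\alpha-\frac\theta r\Big)dr,\tag{7}$$

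$$\mathbb P_\theta(R\le r)=S(r)+e^{-\omega^2r^2/2}\operatorname{Re}\{a(r)e^{i\omega\theta}\}.\tag{8}$$

### 4.1 A design with two looks

**Proposition 1.** *Let $\omega>0$, and let $\xi_1>\xi_2>0$ satisfy*

$$\int_{\xi_2}^{\xi_1}e^{\xi^2/2}\sin(z_\alpha\xi)\,d\xi=0.\tag{9}$$

*Put $t_j=(\omega/\xi_j)^2$ and $Z_1=X(t_1)/\sqrt{t_1}$. At time $t_1$, continue to $t_2$ with probability $\sin^2(\xi_1Z_1/2)$, and otherwise stop. Then $\Pi(0)=\alpha$ and, for every $\theta$,*

$$\mathbb P_\theta(|Z|\le z_\alpha)=1-2\alpha,\qquad \mathbb E_\theta T=\frac{t_1+t_2}{2}-\frac{t_2-t_1}{2}\,e^{-\xi_1^2/2}\cos(\omega\theta).$$

*Proof.* The design continues with probability $\{1-\cos(\omega\bar X(t_1))\}/2$. Between the looks, (5) therefore holds with $S=1/2$ and $a(r)=-\frac12e^{(\omega^2r^2-\xi_1^2)/2}$. Elsewhere $a=0$.

Formula (4) remains valid. Indeed, $\mathcal Lm=0$ away from the looks, and at each look $Q$ jumps by the probability of stopping there with $\hat\theta>y+zR$.

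Condition (9) says that $\int a\sin(\omega z_\alpha r)\,dr=0$, so (6) gives the coverage. It also makes $\int ae^{i\omega z_\alpha r}dr$ real, so (7) gives $\Pi(0)=\alpha$. The expected sample size follows from (8). ∎

The implementation in Lemma 3(c) applies to this rule as well, because the probability of continuing is continuous in $Z_1$.

For an illustration, take $\alpha=0.025$, $\beta=0.2$, $\xi_1=1.8$ and $\omega=4/\theta_1$. Equation (9) has a root at $\xi_2\approx1.3526$. The figures below that are not marked exact are rounded numerical evaluations of the formulas above, and no proof depends on them.

| | FPD | Two-look design |
|---|---|---|
| Possible values of $T$ | 1 | 0.629 and 1.114 |
| Coverage of the standard interval, every effect (exact) | 0.95 | 0.95 |
| Rejection probability at $\theta=0$ (exact) | 0.025 | 0.025 |
| Power at $\theta_1$ | 0.800 | 0.804 |
| $\mathbb E_0T$ | 1 | 0.824 |
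| $\max_\theta\mathbb E_\theta T$ | 1 | 0.920 |

The two tail errors each vary with $\theta$, between about 1.6% and 3.4%, and always sum to 5%.

### 4.2 Validity at finitely many levels

**Theorem 3.** *Let $\alpha,\beta\in(0,1/2)$, and let $\zeta_1,\dots,\zeta_J$ be distinct positive numbers. There are a Gaussian design with regular $m$ and a constant $c<1$ such that, for every $\theta$ and every $j$,*

$$\mathbb P_\theta(|Z|\le \zeta_j)=2\Phi(\zeta_j)-1,\qquad \mathbb E_\theta\hat\theta=\theta,\qquad \mathbb E_\theta T=c .$$

*Moreover, $\Pi(\theta)\le\Pi(0)=\alpha$ for $\theta\le0$, and $\Pi(\theta)\ge\Pi(\theta_1)=1-\beta$ for $\theta\ge\theta_1$.*

*Proof.* By Dirichlet's simultaneous approximation theorem, there is a sequence $\omega\to\infty$ along which $e^{i\omega \zeta_j}\to1$ for all $j$. All limits are taken along this sequence.

*Step 1: the oscillating part.* The functions $\sin(\zeta_jy)$ are linearly independent on $y>0$. Choose $y_1,\dots,y_J>0$ such that the matrix $(\sin \zeta_jy_l)$ is invertible, and put $y_0=0$, $y_{J+1}=-1$ and $y_{J+2}=-2$. Let $b$ be a smooth probability density supported in $[-1,1]$, and define

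$$b_l(r)=b\big(\omega^2(r-1-y_l/\omega)\big),\qquad a_0=\sum_{l=0}^{J+2}c_lb_l,\qquad c_0=1 .$$

We find real coefficients, with $c_l\to0$ for $l\ge1$, such that

$$\int a_0(r)\sin(\omega \zeta_jr)\,dr=0\qquad(j=1,\dots,J),\tag{10}$$

$$\int a_0(r)\,r^{k}e^{-\omega^2r^2/2}\,dr=0\qquad(k=-3,\,1).\tag{11}$$

Let $g_l=\int b_l\,r^{-3}e^{-\omega^2r^2/2}dr$. Then (11) reads $\sum c_lg_l=\sum c_lg_ls_l=0$. Here $s_l$ is a weighted average of $r^4$ over the support of $b_l$, so $s_l=1+4y_l/\omega+O(\omega^{-2})$. Solving gives

$$c_{J+1}=-\sum_{l\le J}c_l\,\frac{g_l}{g_{J+1}}\,\frac{s_l-s_{J+2}}{s_{J+1}-s_{J+2}},$$

and the same formula with $J+1$ and $J+2$ interchanged. The ratios of differences are bounded. The ratios $g_l/g_{J+1}$ and $g_l/g_{J+2}$ are $O(e^{-\omega/2})$ for $l\le J$, because the last two bumps lie below the others by at least $1/\omega-2/\omega^2$.

Substitute these expressions into (10). Since $\omega^2\int b_l\sin(\omega \zeta_jr)\,dr\to\sin(\zeta_jy_l)$, the resulting system for $c_1,\dots,c_J$ has an invertible limiting matrix and a right side that tends to zero. This gives the required coefficients.

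*Step 2: the design.* Let $I=\int a_0e^{i\omega z_\alpha r}dr$, so that $\omega^2|I|\to1$. Put

$$\varepsilon=\frac1{2(\|b'\|_1+2)},\qquad a=\varepsilon a_0\,\bar I/|I| .$$

For large $\omega$ we have $\int(|a'|+\omega^2r|a|)\,dr\le1/2$.

Let $r_-=1-3/\omega$ and $r_+=1+(1+\max_ly_l)/\omega$. Define a distribution function $S$ by

$$S'=|a'|+\omega^2r|a|+f .$$

Here $f$ is continuous, is positive exactly on $(r_-,r_+)$, and supplies the remaining mass. We place all but a fraction $1/\omega$ of that mass within $\omega^{-2}$ of $r=1$.

The function (5) is regular, since $\mathcal Lm\ge f$ and $m\ge S-|a|\ge\int_0^rf$. Because $c_l\to0$ for $l\ge1$,

$$\int|a|\,dr=O(\omega^{-2}),\qquad\int|a|\,|r-1|\,dr=o(\omega^{-3}),\qquad\int(r-1)^2dS=o(\omega^{-2}).\tag{12}$$

*Step 3: the exact identities.* The coverage statements follow from (6) and (10). By (8) and (11), neither $\mathbb E_\theta R^{-2}$ nor $\mathbb E_\theta R^2$ depends on $\theta$. Hence $\mathbb E_\theta T=t_\omega:=\int r^{-2}dS$. The familiar identity

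$$\mathbb E_\theta(\hat\theta-\theta)=\mathbb E_\theta\big[T^{-1}(X(T)-\theta T)\big]=\partial_\theta\,\mathbb E_\theta T^{-1}\tag{13}$$

gives unbiasedness. Since $\int ae^{i\omega z_\alpha r}dr=\varepsilon|I|$ is real, (7) gives $\Pi(0)=\alpha$.

*Step 4: the gain in power.* Let $\theta^*=\theta_1/\sqrt{t_\omega}$, which tends to $\theta_1$. Expand $\Phi(\theta^*\sqrt t-z_\alpha)$ around $t=t_\omega$. The linear term integrates to zero, so by (12) the first term of (7) at $\theta^*$ is $1-\beta+o(\omega^{-2})$.

In the second term, replace $r$ by $1$ in the last two factors. By (12), the error is $o(\omega^{-2})$. Therefore

$$\Pi(\theta^*)=1-\beta+\varepsilon\theta_1\phi(z_\beta)\,\omega^{-2}+o(\omega^{-2})>1-\beta$$

for large $\omega$.

By (7) and (12), $\Pi$ and $\Pi'$ converge uniformly to $\Phi(\theta-z_\alpha)$ and its derivative. So for large $\omega$, the function $\Pi$ is strictly increasing on $[-1,\theta_1+1]$, is below $\alpha$ to the left of this interval, and is above $1-\beta$ to the right of it. It crosses $1-\beta$ at a unique point $\theta'\in(0,\theta^*)$.

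Fix such an $\omega$, put $\kappa=\theta'/\theta_1$, and replace $m(x,r)$ by $m(\kappa x,\kappa r)$. By Brownian scaling, the new design at $\theta$ behaves as the old one at $\kappa\theta$, with time multiplied by $\kappa^2$. Coverage, size and unbiasedness are preserved, and the power at $\theta_1$ is $1-\beta$. The expected sample size is $c=\kappa^2t_\omega=(\theta'/\theta^*)^2<1$. ∎

Together, the lower bound and the construction determine when the FPD is optimal.

**Corollary 2.** *Assume (C), and let $\mathcal Z\subset(0,\infty)$ be bounded. Consider the designs that are valid at every $z\in\mathcal Z$ and whose standard test has limiting size at most $\alpha$ and limiting power at least $1-\beta$. If $\mathcal Z$ is infinite, none of them has $\liminf\mathbb E^{\theta d}(N)/n^*<1$ at any $\theta$. If $\mathcal Z$ is finite, one of them has $\mathbb E^{\theta d}(N)/n^*\to c<1$ at every $\theta$.*

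*Proof.* Combine Corollary 1, Theorem 3 and Lemma 3(c). ∎

### 4.3 The largest possible saving for small error rates

Now let $\beta=\alpha$ and $z=z_\alpha$. Write effects as $\theta=\eta z$, so that the hypotheses are $\eta=0$ and $\eta=2$, and put $\ell(\eta)=\max(\eta,2-\eta)$.

**Theorem 4.** *Let $\mathcal H\subset\mathbb R$ be finite. For all sufficiently small $\alpha=\beta$ there is a Gaussian design with regular $m$ such that*

$$\mathbb P_\theta(Z>z)=\mathbb P_\theta(Z<-z)=\alpha\quad\text{for all }\theta,\qquad\Pi(\theta)\ge1-\alpha\quad\text{for all }\theta\ge\theta_1 .$$

*As $\alpha\to0$, the maximum sample size of these designs is at most $1+o(1)$, and*

$$\mathbb E_{\eta z}T\to\ell(\eta)^{-2}\qquad\text{for every }\eta\in\mathcal H .$$

*Conversely, any sequential tests of $\theta=0$ against $\theta=\theta_1$ with both error probabilities at most $\alpha$ satisfy $\liminf\mathbb E_{\eta z}T\ge\ell(\eta)^{-2}$ for every $\eta$.*

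*Proof.* The converse is classical (see Hoeffding, 1960), and the argument is short. Split $\{T\le t\}$ according to the decision, and apply the Neyman–Pearson lemma at time $t$ to each part. This gives

$$\mathbb P_{\eta z}(T\le t)\le\Phi\big(z(|\eta|\sqrt t-1)\big)+\Phi\big(z(|2-\eta|\sqrt t-1)\big),\tag{14}$$

which tends to zero for $t<\ell(\eta)^{-2}$.

For the construction we may assume that $\mathcal H$ is nonempty. We may also assume that $1\notin\mathcal H$, since the claim at $\eta=1$ follows from the bound on the maximum sample size. We measure $x$ in units of $z$. The standard interval is then $x\pm r$, the test rejects when $x>r$, and $\mathcal Lm=m_r+z^{-2}rm_{xx}$. By (4), both tail errors equal $\alpha$ provided that

$$\int\{1-m(y+r,r)\}\,dr\quad\text{and}\quad\int\{1-m(y-r,r)\}\,dr\quad\text{do not depend on }y.\tag{15}$$

*Step 1: early stopping in narrow windows.* Fix $\varepsilon\in(0,1/4)$ so small that the points of $\mathcal H$ are more than $2\varepsilon$ apart and $\ell(\eta)-2\varepsilon>1$ on $\mathcal H$. Put $\bar r=\max_{\mathcal H}\ell$ and $A=2\max_{\mathcal H}|\eta|+4$.

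For $\delta\le\varepsilon/2$, let $g$ be smooth and $A$-periodic, with $0\le g\le1$, $g(0)=1$ and support in $[-\delta,\delta]+A\mathbb Z$. Let $f_\eta\ge0$ be smooth and supported in $[\ell(\eta)-2\varepsilon,\ell(\eta)-\varepsilon]$, with integral $1-2\varepsilon$. Define

$$q(x,r)=\sum_{\eta\in\mathcal H}\int_r^\infty f_\eta(s)\,\big(g*\phi_{\sqrt{s^2-r^2}/z}\big)(x-\eta)\,ds .$$

Then $\mathcal Lq=-\sum_\eta f_\eta(r)g(x-\eta)$. For any $x$, at most one $\eta$ is within $\varepsilon$ of $x$ modulo $A$, and each of the other terms is at most $2\Phi(-\varepsilon z/(2\bar r))$. So $0\le q\le1-\varepsilon$ for large $z$.

Let $S$ be a smooth distribution function with $S'>0$ exactly on $(1-2\varepsilon,1-\varepsilon)$. The function $m_0=S(1-q)$ is regular, with

$$\mathcal Lm_0=S'(1-q)+\sum_\eta f_\eta(r)g(x-\eta).$$

*Step 2: an exact correction.* Let $\chi$ be a smooth probability density with compact support in $(1-2\varepsilon,1-\varepsilon)$. We look for $A$-periodic functions $u$ and $w$ such that

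$$m(x,r)=m_0(x,r)+\chi(r)\{u(x-r)+w(x+r)\}$$

satisfies (15). Use a subscript $k$ for the Fourier coefficient at the frequency $\omega_k=2\pi k/A$, and set $u_0=w_0=0$. Condition (15) says that, for $k\ne0$,

$$u_k+\gamma_kw_k=B_k^+,\qquad\bar\gamma_ku_k+w_k=B_k^-,\tag{16}$$

where $\gamma_k=\int\chi(r) e^{2i\omega_kr}dr$ and $B_k^\pm=\int S(r)q_k(r)e^{\pm i\omega_kr}dr$. Since $\chi$ is a density, $\sup_{k\ne0}|\gamma_k|<1$. The systems (16) therefore have uniformly bounded inverses.

With $F_\eta(s)=f_\eta(\sqrt s)/(2\sqrt s)$, we have

$$q_k(r)=g_k\sum_\eta e^{-i\omega_k\eta}\int_0^\infty F_\eta(r^2+s)\,e^{-\omega_k^2s/(2z^2)}\,ds,\qquad|g_k|\le2\delta/A .$$

Each $r$-derivative of the last integral is bounded uniformly in $k$ and $z$. The function $Sq_k$ is smooth and supported in $[1-2\varepsilon,\bar r]$. Four integrations by parts thus give $|B_k^\pm|\le C\delta k^{-4}$, where $C$ does not depend on $\delta$, $k$ or $z$.

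The equations for $k$ and $-k$ are complex conjugates. So (16) defines real functions $u$ and $w$ whose $C^2$ norms are $O(\delta)$, uniformly in $z$. On the support of $\chi$, both $m_0\ge\varepsilon S$ and $\mathcal Lm_0\ge\varepsilon S'$ are bounded away from zero. We can therefore fix $\delta$, independently of $z$, such that $m$ is regular for all large $z$. It satisfies (15) exactly.

*Step 3: power.* We check that every stopping point with $x\le r$ satisfies

$$2-x\ge r+\varepsilon/2.\tag{17}$$

The design stops only where $\mathcal Lm>0$. If $r\le1-\varepsilon$, then $2-x\ge2-r\ge r+2\varepsilon$. Otherwise $r\le\ell(\eta)-\varepsilon$ and $|x-\eta-jA|\le\delta$ for some $\eta\in\mathcal H$ and some integer $j$. There are two cases.

- If $j>0$, or if $j=0$ and $\eta>1$, then $x\ge\ell(\eta)-\delta>r$, so the test rejects.
- If $j<0$, or if $j=0$ and $\eta<1$, then $2-x\ge\ell(\eta)-\delta$, so (17) holds.

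For $\theta\ge2z$, failure to reject therefore implies $Z\le-(1+\gamma)z$, where $\gamma=\varepsilon/(2\bar r)$. Cover the range of $T$ by finitely many intervals whose endpoints have ratio at most $\{(1+\gamma)/(1+\gamma/2)\}^2$. The reflection principle on each interval bounds the probability of this event by $C\,\Phi(-(1+\gamma/2)z)$, which is $o(\alpha)$.

*Step 4: sample size.* We always have $T\le(1-2\varepsilon)^{-2}$. At $\theta=\eta z$ with $\eta\in\mathcal H$, Lemma 3(a) gives

$$\mathbb P_{\eta z}\big(R\ge\ell(\eta)-2\varepsilon\big)\ge\int f_\eta(r)\,(g*\phi_{r/z})(0)\,dr\to1-2\varepsilon .$$

Hence

$$\limsup_{\alpha\to0}\mathbb E_{\eta z}T\le(\ell(\eta)-2\varepsilon)^{-2}+2\varepsilon(1-2\varepsilon)^{-2}.$$

Letting $\varepsilon\to0$ sufficiently slowly with $\alpha$ completes the proof. ∎

With $\mathcal H=\{0,2\}$, the expected sample size under both hypotheses tends to one quarter of that of the FPD. Condition (C) holds here, so Corollary 1 rules out any saving once validity is required on an interval of levels. In this limit, passing from one confidence level to an arbitrarily short interval of levels costs exactly a factor of four under either hypothesis.

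**Remark 2.** Unbiasedness cannot be added to Theorem 4 if the burn-in $\underline t$ stays fixed. By (13), unbiasedness makes $\mathbb E_\theta T^{-1}$ constant in $\theta$. Applying (14) at $\eta=1$ shows that this constant is at most $1+o(1)$. Jensen's inequality then gives $\inf_\theta\mathbb E_\theta T\ge1-o(1)$.

## 5. Discussion

Whether the FPD can be improved depends on what is to be reported. Suppose that an estimate and a standard error are published, and that readers choose their own confidence levels. Then, under (C) and within the class of Definition 1, no design has a smaller limiting expected sample size at any local effect. This supports precision-based stopping for that use. If two-sided intervals are reported only at levels fixed in advance, the FPD is beaten at every effect.

The improved designs are randomized and periodic in the estimate, and they may continue after a highly significant interim result. We present them as statements about what is possible, and not as recommendations. Theorem 2 shows that some unusual behavior at large effects is unavoidable when both tails must be valid.

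Two quantitative questions remain. We have not determined the largest saving at conventional error rates, because the sharp constants of Theorem 4 concern $\alpha=\beta\to0$ and finitely many prescribed effects. Nor have we determined whether the FPD can be beaten at all effects simultaneously when each tail is controlled at a single level.
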